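# Limits of acceleration for the Moreau-Yosida regularization of the improvement function

Claude

*Autonomous unpublished manuscript*

**Abstract** Several bundle methods for minimizing a convex function $f$ subject to a convex constraint $c\le 0$ use the proximal point of the improvement function $\max\{f(y)-f(x),c(y)\}$, in which the center $x$ also fixes the level $f(x)$. We ask how much quasi-Newton directions, momentum or any other deterministic choice of centers can gain over the plain proximal iteration. We count exactly solved subproblems, keep the proximal matrix fixed and put no bound on the dimension. For programs with a feasible start and a quantified Slater condition, but no Lipschitz bound, there is asymptotically no gain. The minimax error after $N$ subproblems is asymptotic to an explicit constant times $1/N$, and the plain iteration attains this constant. For Lipschitz programs started at a Slater point, we give a method with error $O(N^{-3/2})$. If the Slater margin is not too large, no method improves on this by more than a factor of order $\log N$. Both lower bounds persist for levels above $f(x)$, whereas unrestricted levels allow the classical rate $O(N^{-2})$.

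**Keywords** Nonsmooth optimization, convex constraint, improvement function, Moreau-Yosida regularization, acceleration, oracle complexity

## 1 Introduction

Nonsmooth functions appear whenever a decision is judged by its worst outcome. Suppose a plan $x$ has cost $f_i(x)$ and resource overrun $c_i(x)$ in scenario $i$. A cautious planner minimizes $\max_i f_i$ subject to $\max_i c_i\le 0$, and both maxima have kinks even for linear data. The general problem is

$$\text{minimize } f(x)\quad\text{s.t.}\quad c(x)\le 0,\tag{1}$$

where $f,c:\mathbb R^n\to\mathbb R$ are convex. We assume that Slater's condition holds and that there is a solution $\bar x$, with value $f^*$.

An approach without penalty parameters goes back to Huard's method of centers [5]. For a level $\tau\in\mathbb R$ put

$$h^\tau(y)=\max\{f(y)-\tau,\ c(y)\}.$$

The improvement function at $x$ is $h_x=h^{f(x)}$. For a positive definite matrix $M$, consider

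$$H(x)=\min_y\Big\{h_x(y)+\tfrac12\|y-x\|_M^2\Big\},\tag{2}$$

with minimizer $p(x)$ and residual $G(x)=M(x-p(x))$. The bundle methods of Kiwiel [6] and of Sagastizábal and Solodov [15] approximate the iteration $x^{k+1}=p(x^k)$. Recent variants use the higher level $f(x)+\varrho c^+(x)$ with $\varrho\ge0$ [16]. For methods of centers, linear rates are known under stronger assumptions [9, 14]. Shen, Guo and Pang [17] proposed to speed up the outer iteration by applying quasi-Newton steps to $H$ and $G$, following the unconstrained scheme of [10].

Without constraints, the gain from a better outer iteration is well understood. The proximal point method has worst-case error $\|x^0-\bar x\|^2/(4N)$ [18]. Güler's extrapolation [4] reduces this to $O(N^{-2})$, and it has been carried over to bundle methods for smooth objectives [7]. Level-set methods [1, 8] treat constraints with the level as a free parameter. In (2), however, moving the center also moves the level. We ask what the best outer iteration for (2) can achieve. To our knowledge this question has not been studied.

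We consider deterministic methods that solve $N$ subproblems exactly, with a fixed $M$ and in arbitrary dimension. The problem classes are defined in Section 2.

- Suppose the start is feasible, the initial gap and distances are bounded by $E$, and the Slater condition number is $\kappa$. The minimax error is then asymptotic to $\kappa E/(2N)$, and the plain iteration attains it (Theorems 4.1 and 5.1).
- Suppose $f$ and $c$ are $L$-Lipschitz and the start is a Slater point within distance $R\le L$ of a solution. A new method then has error $O(\kappa^4LR\,N^{-3/2})$ (Theorem 4.2). If the Slater margin is at most $LR/6$, every method has worst-case error $\Omega(LR\,N^{-3/2}/\log N)$ for large $N$ (Theorem 5.2).

The lower bounds hold on polyhedral programs and allow any level $\tau\ge f(x)$. They therefore cover the exact forms of the iterations in [15, 16, 17] for convex data and fixed $M$. With unrestricted levels the rate is $O(N^{-2})$ (Note 4), so the loss is caused by the link between center and level.

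The closest results concern other restricted proximal oracles. Garber [3] showed that weak proximal oracles cannot be accelerated. Carmon et al. [2] showed that an oracle minimizing over balls of radius $r$ has complexity $(R/r)^{2/3}$, up to logarithms. This is our exponent when $r$ is proportional to the accuracy, but their lower bound needs a local oracle, and (2) is not local. We borrow the resisting oracle from [13], chains of shifted affine functions from [12], and the idea of searching for the extrapolated center from [11]. The new ingredients are a constraint that pushes extrapolated centers back and a bundle with one incumbent for each level.

Section 2 describes the oracle, and Section 3 states two algorithms. Section 4 proves their rates, Section 5 proves the lower bounds, and Section 6 concludes.

A linear change of variables reduces $M$ to the identity, so we take $M=I$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $t^+=\max\{t,0\}$.

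## 2 Proximal oracle

Let $p^\tau(x)$ be the minimizer of $h^\tau(\cdot)+\frac12\|\cdot-x\|^2$. A *call* consists of a point $x$, feasible or not, and a level $\tau\ge f(x)$. It returns $p^\tau(x)$, the minimal value, and one subgradient of each of $f$ and $c$ at $x$. Our own algorithms use only $\tau=f(x)$.

An *$N$-call method* is a deterministic procedure that is given a starting point $x^0$ and makes at most $N$ calls. It may also evaluate $f$ and $c$ at up to $T$ points, where $T$ is any number independent of the instance and the dimension. The error of its output $x$ is $\max\{f(x)-f^*,c(x)\}$. For a class $\mathcal C$ of instances $(f,c,x^0)$ in all dimensions, $\operatorname{err}_N(\mathcal C)$ is the infimum of the worst-case error over all $N$-call methods.

We use two classes, and in both we put $\kappa=1+\mu$.

**Class $\mathcal P(E,\mu,\sigma)$**, with $E,\sigma>0$ and $\mu\ge0$. The start $x^0$ is feasible, and there are a solution $\bar x$ and a point $\hat x$ such that

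$$c(\hat x)\le-\sigma,\qquad f(\hat x)\le f^*+\mu\sigma,\qquad f(x^0)-f^*+\tfrac12\|x^0-y\|^2\le E\quad\text{for }y\in\{\bar x,\hat x\}.$$

**Class $\mathcal L(L,R,\sigma)$**, with $L,R,\sigma>0$ and $\mu=LR/\sigma$. The functions $f$ and $c$ are $L$-Lipschitz, $c(x^0)\le-\sigma$, and $\|x^0-\bar x\|\le R$ for some solution $\bar x$.

Taking $\hat x=x^0$ shows that $\mathcal L(L,R,\sigma)\subset\mathcal P(LR+R^2/2,\mu,\sigma)$.

**Lemma 2.1** *Let $p=p^\tau(x)$. There is $\lambda\in[0,1]$ such that $x-p\in\lambda\partial f(p)+(1-\lambda)\partial c(p)$, where $h^\tau(p)=f(p)-\tau$ if $\lambda>0$, and $h^\tau(p)=c(p)$ if $\lambda<1$. For every $y$,*

$$h^\tau(y)\ \ge\ \lambda(f(y)-\tau)+(1-\lambda)c(y)\ \ge\ h^\tau(p)+\langle x-p,\,y-p\rangle.\tag{3}$$

*If $x$ is feasible, so is $p(x)$.*

*Proof* Apply the subdifferential formula for a maximum to $x-p\in\partial h^\tau(p)$. The second inequality in (3) is then the subgradient inequality for $\lambda f+(1-\lambda)c$. For feasible $x$ we have $c(p(x))\le h_x(p(x))\le h_x(x)=0$. □

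**Note 1** In [17], $G$ is treated as the gradient of $H$. This is correct for a frozen level, but not when the level follows the center. For $f(x)=x$, $c(x)=-x$ and $|x|\le2$, we have $G(x)=x/2$ and $H(x)=-x/2+x^2/8$. The theory of smooth convex minimization therefore does not apply to the pair $(H,G)$. We use no result of [17].

## 3 Two algorithms

**Algorithm 3.1** Plain iteration: $x^k=p(x^{k-1})$ for $k=1,2,\dots$

The second algorithm is for $\mathcal L(L,R,\sigma)$ with $L\ge R$, which can always be arranged by increasing $L$. It works in stages. Let $\Pi$ be the projection onto the ball with center $x^0$ and radius $R$.

**Algorithm 3.2** One stage of the accelerated method.

**Step 1** (Initial step) The input is a feasible point $x'$ and a positive integer $m$ with $LR/m^3\le\sigma/5$. Put

$$\varepsilon=\frac{LR}{m^3},\qquad\gamma=\frac{\varepsilon}{m},\qquad\delta=\frac{LR}{\kappa m},\qquad z=x^0,\qquad B=\Big\{x'+\frac\varepsilon\sigma(x^0-x')\Big\}.$$

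**Step 2** (Subgradient step) Let $t=\min_Bf$. If $h^t(z)>\delta$, make a call at $z$ to obtain $g\in\partial h^t(z)$, replace $z$ by $\Pi(z-\delta g/L^2)$, and repeat Step 2.

**Step 3** (Search for the center) Put $\tilde z=z+(\delta/\sigma)(x^0-z)$. For $j\in\mathbb Z$, let $e_j=\min_Bh^{j\gamma}$, attained at $x_j\in B$, and let $y_j=x_j+(\tilde z-x_j)/m$. Let $j^*$ be the least $j$ with $e_j\le-\varepsilon$. Choose $j$, $\theta$, $x$ and $y=x+\theta(\tilde z-x)$ as follows.

(a) If $f(y_{j^*})>j^*\gamma$, take $j=j^*$ and $x=x_j$. Find $\theta\in[m^{-2},m^{-1}]$ with $j\gamma-\varepsilon/m^2\le f(y)\le j\gamma$.

(b) Otherwise take $\theta=1/m$. Find $j\le j^*$ with $f(y_{j-1})>(j-1)\gamma$ and $f(y_j)\le j\gamma$. Then find $x\in[x_{j-1},x_j]$ with $(j-1)\gamma\le f(y)\le j\gamma$.

**Step 4** (Proximal step) Make a call at $y$. If

$$h_y(p(y))\le e_j-\theta\varepsilon,\tag{4}$$

the step is a *descent step*. Otherwise it is a *null step*, and $z$ is replaced by $\Pi(z-G(y)/\theta)$. In both cases add $y$ and $p(y)$ to $B$ and return to Step 2.

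The stage ends after $\lceil174\kappa^2m^2\rceil$ calls and returns a point of $B$ with the least value of $f$.

The complete method runs the stages $m=m_0,2m_0,4m_0,\dots$, where $m_0\ge1$ is the least power of two with $LR/m_0^3\le\sigma/5$. The first input is $x^0$, and each output is the next input.

**Lemma 3.1** *All points of $B$ are feasible, and Step 3 can be carried out. Its output satisfies*

$$c(y)\le0,\qquad f(y)\le j\gamma\le j^*\gamma,\qquad h_y(x)\le e_j+\theta\varepsilon,\qquad e_j>-\varepsilon-\gamma.\tag{5}$$

*Proof* The first point of $B$ has $c\le-\varepsilon$, and $e_j\to\infty$ as $j\to-\infty$. So $j^*$ exists. Since $e_j\le e_{j-1}\le e_j+\gamma$, the last inequality in (5) holds for every $j\le j^*$.

In Step 3 we have $c(z)\le\delta<\sigma$, $f(z)\le t+\delta$ and $\|z-x^0\|\le R$. Hence

$$c(\tilde z)\le0,\qquad f(\tilde z)\le t+\kappa\delta=t+m^2\varepsilon.$$

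By induction and Lemma 2.1, the points $y_j$, $y$ and $p(y)$ are feasible.

In case (a), $t\le f(x_{j^*})\le j^*\gamma-\varepsilon$. By convexity, $\theta=m^{-2}$ gives $f(y)\le j^*\gamma$, while $\theta=m^{-1}$ gives $f(y)>j^*\gamma$. A suitable $\theta$ exists by continuity, and $h_y(x)\le e_j+\varepsilon/m^2\le e_j+\theta\varepsilon$.

In case (b), $f(y_j)\ge f^*>j\gamma$ whenever $j\gamma<f(x^0)-LR$. So a suitable $j$ exists, and continuity gives $x$. Since $f(y)\ge(j-1)\gamma$, both $h_y(x_{j-1})$ and $h_y(x_j)$ are at most $e_j+\gamma=e_j+\theta\varepsilon$. The same bound holds at $x$ by convexity. □

**Note 2** All searches in Step 3 can be done by bisection on values of $f$. Since $\|G\|\le L$, the points used in the first $N$ calls lie within $R+NL$ of $x^0$. The target intervals have length at least $LR/m^5$. Thus $O(\log(2NL/R))$ function values per call suffice for the stages completed within $N$ calls.

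## 4 Convergence rate analysis

We first determine the rate of the plain iteration, including the leading constant.

**Theorem 4.1** *On $\mathcal P(E,\mu,\sigma)$, the iterates of Algorithm 3.1 are feasible and*

$$f(x^N)-f^*\le(1+o(1))\frac{\kappa E}{2N}\qquad(N\to\infty),$$

*where $o(1)$ depends only on $N,E,\mu,\sigma$.*

*Proof* Feasibility follows from Lemma 2.1. Let $\lambda_k$ be the multiplier of step $k$. Put $d_0=0$ and

$$\Delta_k=f(x^k)-f^*,\quad d_k=-h_{x^{k-1}}(x^k),\quad r_k=\|G(x^{k-1})\|,\quad U_k=\|x^k-\bar x\|^2+2\Delta_k.$$

Then $d_k\ge0$, $c(x^k)\le-d_k$ and $\Delta_k\le\Delta_{k-1}-d_k$. Taking $y=x^{k-1}$ and $y=\bar x$ in (3) gives

$$d_k\ge r_k^2+(1-\lambda_k)d_{k-1},\qquad\langle G(x^{k-1}),x^k-\bar x\rangle\ge\lambda_k\Delta_{k-1}-d_k.\tag{6}$$

The second inequality implies

$$U_{k-1}-U_k\ge2\lambda_k\Delta_{k-1},\qquad r_k\sqrt{U_k}\ge\lambda_k\Delta_{k-1}-d_k.\tag{7}$$

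In particular $U_k\le U_0\le2E$, so $\|x^k-\hat x\|\le3\sqrt{2E}$. Taking $y=\hat x$ in (3) and using $r_k^2\le d_k$, we get

$$\sigma(\kappa\lambda_k-1)\ge-d_k-3\sqrt{2Ed_k}.\tag{8}$$

Let $\epsilon=\Delta_N$. We may assume that $N$ is large and $\epsilon\ge E/(2N)$. Put $\eta=N^{-1/4}$ and $l=\lceil\sqrt N\rceil$, and form $\lfloor N/l\rfloor$ consecutive blocks of $l$ steps. Write $(U,\Delta)$ and $(U',\Delta')$ for the values at the beginning and the end of a block.

Call a block *regular* if $\Delta'\ge(1-\eta)\Delta$. Since $\epsilon\le\Delta_k\le E$, at most $\eta^{-1}\ln(2N)$ blocks are not regular. So the regular blocks contain $(1-o(1))N$ steps.

Within a regular block, $d_k\le\eta\Delta\le\eta E$. By (8), $\lambda_k\ge\beta$ for a number $\beta=(1-o(1))/\kappa$ that does not depend on the block. The second inequality of (7) then gives

$$r_k^2\ge\lambda_kD,\qquad D=\beta\,(1-\eta-\eta/\beta)^2\,\Delta^2/U.$$

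By (6), $(D-d_k)^+\le(1-\beta)(D-d_{k-1})^+$. The $d_k$ of the block therefore add up to at least $(l-1/\beta)D$. Together with the first inequality of (7), this yields a number $q=(1-o(1))/\kappa$ such that every regular block satisfies

$$U-U'\ge2ql\Delta,\qquad\Delta-\Delta'\ge ql\Delta^2/U.\tag{9}$$

Define $\psi(t)=(t-\epsilon)/t^2$ on $[\epsilon,2\epsilon]$ and $\psi(t)=1/(4\epsilon)$ for $t\ge2\epsilon$. This function is $C^1$ and concave, with $0\le\psi'\le\epsilon^{-2}$ and $2t\psi(t)+t^2\psi'(t)\ge1$. The sequence $U_k\psi(\Delta_k)$ is nonnegative and nonincreasing for $k\le N$. By (9) and concavity, across a regular block it decreases by

$$(U-U')\psi(\Delta')+U\big(\psi(\Delta)-\psi(\Delta')\big)\ge ql\big(2\Delta\psi(\Delta')+\Delta^2\psi'(\Delta)\big)\ge ql(1-32\eta).$$

For the last step, note that $\psi(\Delta')=\psi(\Delta)$ if $\Delta'\ge2\epsilon$. Otherwise $\Delta\le4\epsilon$, and $2\Delta(\psi(\Delta)-\psi(\Delta'))\le2\eta\Delta^2/\epsilon^2\le32\eta$.

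Summing over the regular blocks gives $(1-o(1))N/\kappa\le U_0\psi(\Delta_0)\le E/(2\epsilon)$, as claimed. □

The next lemma shows that each stage of the accelerated method divides the error bound by eight.

**Lemma 4.1** *If the input of Algorithm 3.2 satisfies $f(x')-f^*\le40\kappa\varepsilon$, then its output satisfies $f-f^*\le5\kappa\varepsilon$.*

*Proof* Suppose instead that every point put into $B$ has $f>f^*+5\kappa\varepsilon$. Let $y^*=\bar x+(5\varepsilon/\sigma)(x^0-\bar x)$. Then

$$\|y^*-x^0\|\le R,\qquad c(y^*)\le-5\varepsilon,\qquad f(y^*)\le f^*+5\mu\varepsilon.$$

Hence $h^t(y^*)\le-5\varepsilon$ in Step 2 and $h_y(y^*)\le-5\varepsilon$ in Step 4. We count the three kinds of calls.

*Subgradient steps.* Here $\langle g,z-y^*\rangle\ge\delta$ and $\|g\|\le L$. So $\|z-y^*\|^2$ decreases by at least $\delta^2/L^2=R^2/(\kappa m)^2$.

*Null steps.* Write $G=G(y)$. Apply (3) at the point $(1-\theta)x+\theta y^*=y-\theta(\tilde z-y^*)$. Convexity and (5) give

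$$h_y(p(y))+\|G\|^2-\theta\langle G,\tilde z-y^*\rangle\le(1-\theta)(e_j+\theta\varepsilon)-5\theta\varepsilon.$$

Since (4) fails and $e_j\ge-2\varepsilon$, it follows that

$$\theta\langle G,\tilde z-y^*\rangle\ge\|G\|^2+\theta\varepsilon.$$

Moreover, $\|\tilde z-z\|\le\delta R/\sigma\le R/m$. Thus $\theta^2\|\tilde z-z\|^2\le\theta R^2/m^3\le\theta\varepsilon$, where we used $L\ge R$. By Young's inequality,

$$\theta\langle G,z-y^*\rangle\ge\tfrac12\|G\|^2+\tfrac12\theta\varepsilon.$$

So the null step decreases $\|z-y^*\|^2$ by at least $\varepsilon/\theta\ge R^2/m^2$.

Initially $\|z-y^*\|^2\le R^2$. There are therefore at most $\kappa^2m^2$ subgradient and null steps in total.

*Descent steps.* The first point of $B$ has $c\le-\varepsilon$ and $f\le f^*+40\kappa\varepsilon+\mu\varepsilon$. By (5), every index used in Step 4 satisfies

$$f^*\le j\gamma<f^*+41\kappa\varepsilon+\gamma.$$

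At most $41\kappa m+2\le43\kappa m$ indices are possible.

Fix one index $j$. The number $e_j$ never increases. A descent step with index $j$ lowers it by at least $\theta\varepsilon$, because $h^{j\gamma}\le h_y$. These steps are of three types.

- At most one starts with $e_j>0$, since afterwards $y\in B$ and $h^{j\gamma}(y)\le0$.
- In case (b) the decrease is at least $\gamma$, so at most $m+1$ steps start with $e_j\in(-\varepsilon-\gamma,0]$.
- In case (a), $e_j\in(-\varepsilon-\gamma,-\varepsilon]$ and the decrease is at least $\gamma/m$, so there are at most $m$ steps.

Each index thus accounts for at most $2m+2\le4m$ descent steps, which gives at most $172\kappa m^2$ in all.

The stage would make at most $173\kappa^2m^2$ calls, a contradiction. □

**Theorem 4.2** *Let $L\ge R$. On $\mathcal L(L,R,\sigma)$, the last output of the accelerated method within $N$ calls (or $x^0$, if no stage is completed) is feasible and satisfies*

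$$f-f^*\le C\kappa^4\frac{LR}{N^{3/2}},$$

*where $C$ is an absolute constant.*

*Proof* In the first stage, either $m_0=1$ or $8\varepsilon>\sigma/5$. In both cases $f(x^0)-f^*\le LR\le40\kappa\varepsilon$. Doubling $m$ divides $\varepsilon$ by $8$, so Lemma 4.1 applies to every stage. The stages up to $m$ use at most $\frac43\cdot175\kappa^2m^2\le234\kappa^2m^2$ calls.

If $N<234\kappa^2$, the claim follows from $f(x^0)-f^*\le LR$. Otherwise let $m$ be the largest power of two with $234\kappa^2m^2\le N$, so that $m>\sqrt{N/936}\,/\kappa$.

If $m\ge m_0$, the error is at most $5\kappa LR/m^3$ by Lemma 4.1. If $m<m_0$, then $5\kappa LR/m^3>\kappa\sigma>LR$, and the same bound is trivial. □

**Note 3** The plain iteration does not reach this rate on $\mathcal L$. Take $f(y)=R|y|/(2N)$, $c\equiv-\sigma$ and $x^0=R$. For large $N$ it ends at $R/2$, with error $R^2/(4N)$.

**Note 4** If levels $\tau<f(x)$ are also allowed, known tools give error $O(N^{-2})$ on every class $\mathcal P(E,\mu,\sigma)$. Güler's method [4], applied to a convex function $h$, gives for all $y$

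$$h(x^k)\le(1-\beta_k)h(y)+\beta_k\big(h(x^0)+\tfrac12\|x^0-y\|^2\big),\qquad0<\beta_k\le4/k^2.$$

Keep an interval $[\alpha,\alpha+\Delta]$ containing $f^*$, starting with $[f(x^0)-E,f(x^0)]$. Put $\tau=\alpha+\Delta/2$ and $\eta=\min\{\sigma,\Delta/(4\kappa)\}$.

If $f^*\le\alpha+\Delta/4$, then $y=\bar x+(\eta/\sigma)(\hat x-\bar x)$ has $h^\tau(y)\le-\eta$. So $O(\sqrt{E/\eta})$ steps on $h^\tau$ find a feasible point with $f\le\tau$, which lowers the upper end of the interval. If these steps fail, $\alpha$ may be raised by $\Delta/4$. Either way the interval shrinks by a factor of at least $4/3$. Accuracy $\epsilon\le E/2$ therefore costs $O(\sqrt{\kappa E/\epsilon}+\sqrt{E/\sigma}\log(E/\epsilon))$ subproblems.

## 5 Lower bound analysis

Write the points of $\mathbb R^{N+3}$ as $(s,w,u_1,\dots,u_{N+1})$, and let

$$X_j=\{(s,w,u):u_i=0\text{ for all }i>j\}.$$

Call an instance a *chain* if $x^0\in X_0$ and, for $0\le j<N$, $x\in X_j$ and $\tau\ge f(x)$,

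$$p^\tau(x)\in X_{j+1},\qquad\partial f(x)\cup\partial c(x)\subset X_{j+1}.\tag{10}$$

The following lemma is the usual resisting-oracle argument [13].

**Lemma 5.1** *Let $\mathcal C$ be one of the two classes. If $\mathcal C$ contains a chain, then $\operatorname{err}_N(\mathcal C)\ge\inf_{X_N}f-f^*$.*

*Proof* Fix an $N$-call method with $T$ function evaluations, and let $n=2N+T+4$. Let $V$ be an $n\times(N+3)$ matrix with orthonormal columns. Its first two columns are fixed, and the others are denoted by $v_1,\dots,v_{N+1}$.

The instance $(f\circ V^{\mathrm T},c\circ V^{\mathrm T},Vx^0)$ belongs to $\mathcal C$. Its proximal displacements and subgradients at $x$ are the images under $V$ of those of the chain at $V^{\mathrm T}x$, and the values agree.

We may assume that exactly $N$ calls are made. Choose $v_j$ at the $j$th call and $v_{N+1}$ at the output. Each is chosen orthogonal to the earlier columns and to all points submitted so far, including the current one.

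At the $j$th call, $V^{\mathrm T}x\in X_{j-1}$. By (10), the answer involves only columns that have already been chosen. The same is true of every function value. The answers are therefore those of the final instance, and the output $x$ satisfies $V^{\mathrm T}x\in X_N$. □

In the first construction, a center that runs ahead of the known directions has a very large objective value. Its call is then spent on lowering that value.

**Theorem 5.1** *For all $N\ge1$,*

$$\operatorname{err}_N(\mathcal P(E,\mu,\sigma))\ge\frac{\kappa E}{2(N+\kappa)}.$$

*Consequently $N\operatorname{err}_N(\mathcal P(E,\mu,\sigma))\to\kappa E/2$, and Algorithm 3.1 is asymptotically minimax optimal.*

*Proof* Fix $\rho>0$ with $\rho^2<2EN/(N+\kappa)$. Put $a=\kappa\rho/(2N)$ and fix $b>a/\kappa$. For a large $K\ge a$ define

$$W(s,u)=\max_{1\le i\le N+1}\big(s-(i-1)b-Ku_i\big)^+,\qquad F(s,u)=a(\rho-s)^++KW(s,u),$$

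$$f=F(s,u)+\mu Kw^+,\qquad c=\max\{-Kw,-\sigma\},\qquad x^0=0.$$

Then $f^*=0$, attained at $\bar x=(\rho,0,\rho/K,\dots,\rho/K)$. Let $\hat x$ be obtained from $\bar x$ by setting $w=\sigma/K$, so that $c(\hat x)=-\sigma$ and $f(\hat x)=\mu\sigma$. For both points,

$$f(x^0)-f^*+\tfrac12\|x^0-y\|^2=\tfrac12\rho^2(1+\kappa/N)+O(K^{-2}).$$

The instance therefore belongs to the class when $K$ is large.

To verify (10), let $x=(s,w,u)\in X_j$. The pieces of $W$ with $i\ge j+2$ are inactive at $x$, which settles the subgradients.

Let $p=p^\tau(x)=(s',w',u')$, with multiplier $\lambda$, and suppose $u_i'\ne0$ for some $i\ge j+2$. We have $(s,u)-(s',u')\in\lambda\partial F(s',u')$. Hence $\lambda>0$, $u_i'>0$, and piece $i$ is active at $p$. It also follows that $s'-s\le\lambda a$ and $F(s',u')<F(s,u)$.

Now $W(s',u')\le s'-(j+1)b$ and $W(s,u)\ge s-jb$. Since $K\ge a$,

$$F(s',u')-F(s,u)\le K\big((s'-s)^+-b\big)\le K(\lambda a-b).\tag{11}$$

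Since $\lambda>0$ and $\tau\ge f(x)$,

$$-\sigma\le c(p)\le f(p)-f(x)=F(s',u')-F(s,u)+\mu K\big((w')^+-w^+\big).\tag{12}$$

If $w'\le0$, then $c(p)\ge0$ while the right side of (12) is negative. So $w'>0$, and the $w$-component of the optimality condition gives $w-w'\ge K(\kappa\lambda-1)$.

If $\kappa\lambda>1$, then $\mu>0$, and (12) gives $\mu K^2(\kappa\lambda-1)\le\sigma$. In all cases $\lambda\le1/\kappa+O(K^{-2})$, uniformly in $x$ and $\tau$.

Finally, if $Kw'>\sigma$, then $c$ is constant near $p$, which forces $w'\le w$. Therefore $K((w')^+-w^+)\le\sigma$ in all cases. Now (11) and (12) give $K(b-\lambda a)\le\kappa\sigma$. This is false for large $K$, because $b>a/\kappa$. So the instance is a chain.

On $X_N$ we have $f\ge a(\rho-s)+a(s-Nb)=a(\rho-Nb)$. Apply Lemma 5.1, and let $b\downarrow\rho/(2N)$ and $\rho^2\uparrow2EN/(N+\kappa)$. The last assertion follows from Theorem 4.1. □

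With bounded slopes, the objective can no longer be made arbitrarily steep. In the second construction the constraint takes over this role. A center that runs ahead has a higher level, so its proximal point lies deeper in the feasible set. There the constraint pushes it back by an amount that grows with the depth.

**Theorem 5.2** *Let $0<\sigma\le LR/6$ and $J=\lceil\log_2(48N)\rceil$. For all $N$ beyond a threshold depending only on $L/R$,*

$$\operatorname{err}_N(\mathcal L(L,R,\sigma))\ge\frac{LR}{1152\,J\,N\sqrt{N+1}}.$$

*Proof* Put

$$\ell=\frac L3,\qquad\rho^2=\frac{\ell R}{24J\sqrt{N+1}},\qquad K=12J\rho,\qquad b=\frac\rho{2N},\qquad a=\frac b2.$$

Then $K\ge72\rho$ and $24\rho\le2^Jb<48\rho$. Take $N$ so large that $K\le\ell$ and $\rho\le R/2$. Define

$$f=\max\Big\{a(\rho-s),\ \ell|w|,\ 2K(s-\rho),\ \max_{1\le i\le N+1}\big[K(s-(i-1)b)-\ell u_i\big]\Big\},$$

$$c=\max_{0\le k\le J}\big\{2^kb\,(s-\rho)-(2-k/J)\,\ell w\big\},\qquad x^0=(0,\sigma/\ell,0,\dots,0).$$

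Both functions are $L$-Lipschitz, and $c(x^0)\le-\sigma$. The point $\bar x=(\rho,0,K\rho/\ell,\dots,K\rho/\ell)$ is a solution, with $f^*=0$. Moreover,

$$\|x^0-\bar x\|^2=\rho^2+\frac{\sigma^2}{\ell^2}+\frac{(N+1)K^2\rho^2}{\ell^2}\le\frac34R^2.$$

So the instance belongs to the class.

Let $x=(s,w,u)\in X_j$. As before, the pieces with $i\ge j+2$ are inactive at $x$. Let $p=p^\tau(x)=(s',w',u')$. The vector $x-p$ is a convex combination of gradients of the affine pieces of $h^\tau$ that are active at $p$.

Suppose $u'_i\ne0$ for some $i\ge j+2$. Then piece $i$ has positive weight and $u_i'>0$. With $d=\tau-f(p)$, this gives

$$c(p)\le-d,\qquad f(p)<K(s'-(j+1)b).$$

Since $f(p)\ge\max\{0,2K(s'-\rho)\}$, we obtain $0<s'<2\rho$ and $f(p)<2K\rho$. Since $\tau\ge f(x)\ge K(s-jb)$,

$$d>K(b+s-s').\tag{13}$$

We contradict (13) by showing that $s-s'\ge d/K$.

Every piece has slope at least $-a$ in $s$. So $s-s'\ge-b/2$, and (13) gives $d>Kb/2\ge36b\rho$. Put $\omega=\ell w'$. The piece $k=0$ of $c$ gives $d<2\omega+b\rho$. Hence

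$$\omega>b\rho,\qquad d<3\omega\le3f(p)<6K\rho.\tag{14}$$

In particular, $f(p)\ge\omega>a(\rho-s')$. The pieces $a(\rho-s)$ and $-\ell w$ are therefore inactive at $p$.

We claim that every active piece other than $\ell w$ has slope at least $4d/K$ in $s$. By (14), $4d/K<24\rho$. This settles the remaining pieces of $f$ and the piece $k=J$ of $c$. If a piece $k<J$ of $c$ is active, it is at least as large as piece $k+1$ at $p$. This means $2^kb(\rho-s')\ge\omega/J$, and so

$$2^kb\ge\frac{\omega}{J\rho}>\frac d{3J\rho}=\frac{4d}K.$$

The claim follows.

Let $\nu$ be the weight of the piece $\ell w$. All other pieces have slope at least $-2\ell$ in $w$, so $w-w'\ge\ell(3\nu-2)$. On the other hand,

$$\ell(w-w')<f(x)\le\tau=f(p)+d<8K\rho\le\ell^2/9.$$

Thus $\nu<3/4$. The claim now gives $s-s'\ge(1-\nu)\,4d/K\ge d/K$, which contradicts (13). So the instance is a chain.

On $X_N$ we have

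$$f\ge\max\{a(\rho-s),\,K(s-\rho/2)\}\ge\frac{a\rho}4=\frac{\rho^2}{16N}.$$

Lemma 5.1 completes the proof. □

**Corollary 5.1** *For fixed $L\ge R$ and $0<\sigma\le LR/6$,*

$$\lim_{N\to\infty}\frac{\log\operatorname{err}_N(\mathcal L(L,R,\sigma))}{\log N}=-\frac32.$$

*Proof* Combine Theorems 4.2 and 5.2. □

## 6 Conclusions

The regularized improvement function admits less acceleration than an ordinary Moreau-Yosida regularization. For deterministic methods with a fixed proximal matrix, counted by exact subproblems in unrestricted dimension, the plain iteration is asymptotically optimal on $\mathcal P$, including the constant. On the Lipschitz classes of Corollary 5.1, the optimal exponent is $3/2$. To guarantee the rate $N^{-2}$ on these classes, an outer iteration must be allowed levels below the objective value at its center.

On $\mathcal L$, our bounds differ by a factor $\log N$ and in their dependence on $\kappa$. We have not treated randomized methods, variable proximal matrices, or the number of subgradients spent inside each subproblem.
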